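# Tractable Description Logics that Converge to the Set-theoretical Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Duc and Brieulle weaken a categorical semantics in order to add negation to $\mathcal{EL}$, at the price of missing some inconsistencies. We show that no particular inconsistency has to be given up. For each $k\ge 3$ we define a categorical semantics for $\mathcal{ALC}$ with three-variable clauses, a language into which $\mathcal{SH}$ and $\mathcal{SROIQ}$ (numbers in unary) translate. Each level is a logic closed under substitution and under the use of arbitrary lemmas. It is classically sound, complete for $\mathcal{EL}_\bot$, and decidable in time $n^{O(k)}$.

The levels converge. Put an ontology in negation normal form and add two tautologies per subconcept. Then its inconsistency, and each subsumption between its subconcepts, holds classically iff it holds at some level. The level depends on the input, but for an $\mathcal{ALC}$ TBox whose consistency problem is Datalog-rewritable, one level serves all ABoxes.

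Negation in these logics is not involutive, and making it so causes coNP-hardness. Involutive negation still leaves room for new laws in the role-free language: we construct a variety, strictly between Boolean algebras and all ortholattices, whose uniform word problem is in polynomial time.

## 1. Introduction

Large biomedical ontologies use the $\mathcal{EL}$ family of Description Logics (DLs) because subsumption there is polynomial. Adding negation under the usual semantics makes it ExpTime-hard (Baader et al., 2005). Le Duc and Brieulle (2025) propose to change the semantics. They describe each constructor by properties of arrows in a category, conjecture that the laws

$$\exists R.A\sqcap\forall R.B\sqsubseteq\exists R.(A\sqcap B)\tag{1}$$

$$A\sqcap(B\sqcup C)\sqsubseteq(A\sqcap B)\sqcup(A\sqcap C)\tag{2}$$

cause the intractability, and weaken or remove them. Their calculus can then miss a clash that needs three role fillers or a case distinction.

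**Example 1.** Suppose a guideline prescribes a drug from a class with two subclasses, and both are contraindicated for some patients:

$$X\sqsubseteq\exists\mathsf{takes}.\mathsf{Drug}\sqcap\forall\mathsf{takes}.\neg\mathsf{Pen}\sqcap\forall\mathsf{takes}.\neg\mathsf{Ceph},\qquad \mathsf{Drug}\sqsubseteq\mathsf{Pen}\sqcup\mathsf{Ceph}.$$

The concept $X$ is unsatisfiable, although no two of the three fillers are disjoint. □

How much has to be lost? An incomplete algorithm finds more clashes when given more time, but the aim is a *logic*, whose consequences are defined by a class of models. In a logic, adding a derived subsumption as an axiom changes nothing, and an inference stays valid when concept names are replaced by arbitrary concepts. These closure properties make small additions dangerous. A logic containing the single subsumption (2) contains all its instances and is coNP-hard.

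We construct logics $\models_3,\models_4,\dots$ and prove the following.

1. Each $\models_k$ is decidable in time $n^{O(k)}$, for a language that encodes inverse roles, role chains, nominals and number restrictions with numbers in unary (Theorem 3).
2. An ontology in negation normal form (NNF), supplemented with two tautologies per subconcept, is classically inconsistent iff it is inconsistent at some level. The same holds for subsumptions between its subconcepts (Theorem 1).
3. For an $\mathcal{ALC}$ TBox prepared in this way, one level decides consistency of all ABoxes whenever some Datalog program does (Theorem 2).
4. Any nontrivial weakening of the right-hand side of (2) to a lattice term in $A,B,C$ causes coNP-hardness. So does adding double negation to our logics (Theorem 4).
5. Orthologic, the usual tractable logic with double negation and De Morgan's laws, has a proper extension by classically valid laws that is still polynomial (Theorem 5).

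In particular, every valid law $C\sqsubseteq\neg D$ with $C,D$ in NNF belongs to a polynomial-time logic. This includes the classically equivalent negative forms of (1) and (2):

$$\exists R.A\sqcap\forall R.B\sqsubseteq\neg\forall R.(\neg A\sqcup\neg B),\qquad A\sqcap(B\sqcup C)\sqsubseteq\neg\big((\neg A\sqcup\neg B)\sqcap(\neg A\sqcup\neg C)\big).$$

The idea is to separate two things that set theory identifies: that several concepts *overlap*, and that their conjunction is *nonempty*. We record overlap for up to $k$ assertions and allow case distinctions on it. Overlapping concepts cannot be merged into their conjunction, so lemmas about long conjunctions cannot be used to exceed the bound $k$.

Sections 2 and 3 give the two semantics, Section 4 proves convergence, and Section 5 proves tractability. Section 6 contains the lower bounds and Section 7 treats involutive negation. Sections 8 and 9 discuss related work and open questions.

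## 2. Set-theoretical Semantics of DLs

*Concepts* are built from concept names, $\top$ and $\bot$ by $\sqcap,\sqcup,\neg,\exists R,\forall R$. For $C$ in NNF, $\widetilde C$ denotes the NNF of $\neg C$.

A *term* is an individual name or a variable. An *atom* has the form $t{:}C$, $R(t,t')$ or $\neg R(t,t')$. A *clause* is a nonempty disjunction of atoms with at most three variables, read universally. An *instance* of a clause replaces its variables by terms. An *ontology* $\mathcal O$ is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$ and clauses. We write $\models$ for ordinary set-theoretical entailment.

Assertions, role inclusions and transitivity axioms are clauses, so this language contains $\mathcal{SH}$. It also encodes $\mathcal{SROIQ}$ (Horrocks et al., 2006), by the usual naming of subconcepts:

- Inverse roles, binary role chains, self restrictions and the remaining role axioms are clauses.
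- Equality is a role with congruence clauses, and nominals are defined from it.
- An at-most-$n$ restriction uses $n$ fresh functional roles. An at-least-$n$ restriction uses $n$ fresh disjoint roles.

With numbers in unary, the translation is polynomial and preserves subsumption between the original concept names.

## 3. Categorical Semantics

Fix $k\ge3$.

**Definition 1 (concept category).** A *concept category* $L$ is a preorder category with finite products $\sqcap,\top$ and finite coproducts $\sqcup,\bot$. We identify isomorphic objects, so $L$ is a bounded lattice, and write $a\le b$ for an arrow. It carries a map $\neg$ and, for each role $R$, monotone maps $\exists R$ and $\forall R$ with $\forall R.\top=\top$.

A *picture* over $L$ is a set of at most $k$ atoms, with objects of $L$ in place of concepts. It *has room* if it has fewer than $k$ atoms. For pictures $\Gamma,\Delta$, write $\Gamma\rhd\Delta$ if some substitution $h$ of terms for variables satisfies two conditions:

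- $h$ sends every role atom of $\Delta$ into $\Gamma$;
- for each $t{:}b\in\Delta$, either $\top\le b$, or $h(t){:}a\in\Gamma$ for some $a\le b$.

**Definition 2 ($k$-category).** A *$k$-category* is a concept category with a set of pictures, called *coherent*, satisfying the following properties.

- $\mathsf P_\rhd$: If $\Gamma$ is coherent and $\Gamma\rhd\Delta$, then $\Delta$ is coherent.
- $\mathsf P_\bot$: $\{x{:}a\}$ is coherent iff $a\ne\bot$. The picture $\{R(x,y),\neg R(x,y)\}$ is incoherent.
- $\mathsf P_\neg$: $a\le\neg b$ iff $\{x{:}a,\ x{:}b\}$ is incoherent.
- $\mathsf P_\sqcup$: If $\Gamma$ has room and $\Gamma\cup\{t{:}a\sqcup b\}$ is coherent, then so is $\Gamma\cup\{t{:}a\}$ or $\Gamma\cup\{t{:}b\}$.
- $\mathsf P_\exists$: If $\Gamma$ is coherent, $|\Gamma|\le k-2$, $t{:}\exists R.a\in\Gamma$ and $y$ is a variable not in $\Gamma$, then $\Gamma\cup\{R(t,y),\ y{:}a\}$ is coherent.
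- $\mathsf P_\forall$: If $\Gamma$ is coherent, has room, and contains $t{:}\forall R.a$ and $R(t,t')$, then $\Gamma\cup\{t'{:}a\}$ is coherent.

*Informal meaning.* A coherent picture describes a small situation that is considered possible. It may be weakened, split into cases, or extended along roles while there is room. The object $\neg b$ is the most general one that does not overlap $b$.

**Definition 3 ($k$-model).** A *$k$-model* of $\mathcal O$ is a $k$-category with $\bot\neq\top$ and a valuation $V$ of the concept names, extended to concepts and atoms, such that:

- $V(C)\le V(D)$ for every GCI $C\sqsubseteq D$ of $\mathcal O$;
- for every coherent $\Gamma$ with room and every instance of a clause of $\mathcal O$, the picture $\Gamma\cup\{V(\alpha)\}$ is coherent for some atom $\alpha$ of the instance.

We write $\mathcal O\models_k C\sqsubseteq D$ if $V(C)\le V(D)$ in every $k$-model of $\mathcal O$.

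**Lemma 1.**

1. Entailment at level $k$ implies entailment at level $k+1$ and classical entailment.
2. The relation $\models_k$ is closed under substitution of concepts for concept names. Adding an entailed GCI to an ontology does not change its consequences.
3. Every $k$-category satisfies $a\sqcap\neg a=\bot$, and $a\le\neg b$ iff $b\le\neg a$.
4. On $\mathcal{EL}_\bot$ GCIs, $\models_k$ and $\models$ coincide.

*Proof.* (1) A $(k+1)$-model restricts to a $k$-model. A classical model gives a $k$-model on the subsets of its domain, in which the coherent pictures are those satisfied by some assignment.

(2) This follows from Definition 3, since $V$ composed with a substitution is a valuation.

(3) The equivalence is immediate from $\mathsf P_\neg$. Also $\{x{:}a\sqcap\neg a\}\rhd\{x{:}\neg a,\ x{:}a\}$, and the latter picture is incoherent.

(4) Given a $k$-model, define $\mathcal I$ on $L\setminus\{\bot\}$ by $a\in A^{\mathcal I}$ iff $a\le V(A)$, and $(a,b)\in R^{\mathcal I}$ iff $a\le\exists R.b$. By $\mathsf P_\exists$ we have $\exists R.\bot=\bot$. Induction therefore gives $a\in C^{\mathcal I}$ iff $a\le V(C)$ for all $\mathcal{EL}_\bot$ concepts. So $\mathcal I$ satisfies the same $\mathcal{EL}_\bot$ GCIs as $V$. □

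**Example 2.** In a $4$-model of Example 1, suppose $X\ne\bot$. Then $\{x{:}X,\ x{:}\exists\mathsf{takes}.\mathsf{Drug}\}$ is coherent, and hence so is $\{x{:}X,\ \mathsf{takes}(x,y),\ y{:}\mathsf{Pen}\sqcup\mathsf{Ceph}\}$. By $\mathsf P_\sqcup$ we may replace the last atom by, say, $y{:}\mathsf{Pen}$. Weaken $x{:}X$ to $x{:}\forall\mathsf{takes}.\neg\mathsf{Pen}$ and apply $\mathsf P_\forall$. The result contains $y{:}\mathsf{Pen}$ and $y{:}\neg\mathsf{Pen}$, a contradiction. So $X\sqsubseteq\bot$ holds at level 4. □

## 4. Semantic Equivalence in the Limit

For an ontology $\mathcal O$ in NNF, let

$$\mathcal O^*=\mathcal O\cup\{\top\sqsubseteq E\sqcup\widetilde E,\ \ \neg\widetilde E\sqsubseteq E\ :\ E\text{ a subconcept of }\mathcal O\}.$$

The added axioms are classically valid. They have quadratic total size and do not depend on $k$.

**Lemma 2.** Let $\Gamma$ be a finite set of NNF atoms that is not satisfiable in any classical model of $\mathcal O$. For all sufficiently large $k$, $V(\Gamma)$ is incoherent in every $k$-model of $\mathcal O^*$.

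*Proof.* Build a tableau whose nodes are finite sets of atoms, with root $\Gamma\cup\{x{:}\top\}$. Apply the following steps in a fair order, using the terms at the current node and the individual names of $\mathcal O$.

- For $t{:}C\sqcap D$, add both conjuncts. For $t{:}C\sqcup D$, branch on the disjuncts.
- For $t{:}\exists R.C$, add $R(t,y)$ and $y{:}C$ with $y$ new.
- For $t{:}\forall R.C$ and $R(t,t')$, add $t'{:}C$.
- For a GCI $C\sqsubseteq D$ of $\mathcal O$ and a term $t$, branch on $t{:}\widetilde C$ and $t{:}D$.
- For an instance of a clause, branch on its atoms.

A node is closed if it contains $t{:}\bot$, both $t{:}A$ and $t{:}\neg A$, or two opposite role atoms.

Suppose some branch never closes. Interpret the concept and role names on its terms as its positive atoms prescribe. Induction on NNF concepts shows that every atom on the branch is true. This gives a model of $\mathcal O$ satisfying $\Gamma$, a contradiction. By König's lemma the tableau is therefore finite, with all leaves closed.

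Let $k$ exceed the size of every node by at least two. In a $k$-model of $\mathcal O^*$, each coherent inner node has a coherent child. For constructors and clauses this follows from Definitions 2 and 3. For a GCI $C\sqsubseteq D$, use $\mathsf P_\rhd$ to add $t{:}C\sqcup\widetilde C$, split it by $\mathsf P_\sqcup$, and weaken $C$ to $D$. Closed nodes are incoherent. Hence the root is incoherent, and so is $V(\Gamma)$ by $\mathsf P_\rhd$. □

**Theorem 1 (convergence).** Let $\mathcal O$ be an ontology in NNF.

1. $\mathcal O$ is classically inconsistent iff $\mathcal O^*$ has no $k$-model for some $k$.
2. For all $C,D$ in NNF, $\mathcal O\models C\sqsubseteq\neg D$ iff $\mathcal O^*\models_k C\sqsubseteq\neg D$ for some $k$.
3. For subconcepts $C,D$ of $\mathcal O$, $\mathcal O\models C\sqsubseteq D$ iff $\mathcal O^*\models_k C\sqsubseteq D$ for some $k$.

*Proof.* The "if" directions follow from Lemma 1. For the converses, apply Lemma 2 to $\{x{:}\top\}$ in (1) and to $\{x{:}C,\ x{:}D\}$ in (2). In (3), item (2) gives $C\sqsubseteq\neg\widetilde D$, and $\mathcal O^*$ contains $\neg\widetilde D\sqsubseteq D$. □

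Taking $\mathcal O=\varnothing$ shows that any finite set of valid laws $C\sqsubseteq\neg D$, with $C,D$ in NNF, holds at one level, together with all its substitution instances.

We next bound the level independently of the data. An *ABox* for a TBox $\mathcal T$ is a nonempty finite set of assertions $a{:}A$ and $R(a,b)$ over the concept and role names of $\mathcal T$.

**Theorem 2.** Let $\mathcal T$ be a finite set of GCIs in NNF. Suppose a Datalog program recognizes exactly the ABoxes that are inconsistent with $\mathcal T$. Then there is a $k$ such that, for every ABox $\mathcal A$, the ontology $\mathcal T\cup\mathcal A$ is classically consistent iff $\mathcal T^*\cup\mathcal A$ has a $k$-model.

*Proof.* Let $\mathcal T$ have $m$ subconcepts. A *type* is a set obtained by choosing $E$ or $\widetilde E$ for each subconcept $E$. It is *realizable* if its members hold together at an element of some model of $\mathcal T$.

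Let $\mathfrak B$ be the structure on the realizable types in which $A$ holds at $\tau$ iff $A\in\tau$, and $R(\tau,\sigma)$ holds iff $\forall R.E\in\tau$ always implies $E\in\sigma$. Then $\mathcal T\cup\mathcal A$ is consistent iff $\mathcal A$ maps homomorphically to $\mathfrak B$. This is the standard reduction to constraint satisfaction (Bienvenu et al., 2014).

We use the following theorem (Feder and Vardi, 1998; Kolaitis and Vardi, 2000). If Datalog defines the finite structures with no homomorphism to $\mathfrak B$, then there is an $\ell\ge1$ for which the following condition guarantees a homomorphism from $\mathcal A$ to $\mathfrak B$. There is a nonempty family of partial homomorphisms with domains of size at most $\ell$, closed under restriction, in which every member with a smaller domain extends to any further element.

Choose $k\ge\ell m+2$ so large that Lemma 2 applies to every unrealizable type, placed at one variable, and to every $\{x{:}E,\ x{:}\widetilde E\}$ with $E$ a subconcept. Take a $k$-model of $\mathcal T^*\cup\mathcal A$. Let $H$ consist of the maps $h$ from at most $\ell$ individuals to types for which $\{a{:}V(E)\mid E\in h(a)\}$ is coherent.

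The family $H$ contains the empty map and is closed under restriction. The extension property follows by splitting the $m$ axioms $\top\sqsubseteq E\sqcup\widetilde E$ in turn. By the choice of $k$, members of $H$ take only realizable values.

It remains to check that each $h\in H$ is a partial homomorphism. If $a{:}A\in\mathcal A$, we can add this atom to the picture, so $\neg A\notin h(a)$ and $A\in h(a)$. If $R(a,b)\in\mathcal A$ and $\forall R.E\in h(a)$, we can add $R(a,b)$ and then $b{:}E$. So $\widetilde E\notin h(b)$ and $E\in h(b)$.

Thus $\mathcal T\cup\mathcal A$ is consistent. The other direction is Lemma 1. □

## 5. Checking Categorical Consistency

A $k$-model must satisfy Definition 2 for all its objects. We show that it suffices to reason about the concepts in the input. No normal form is assumed in this section.

Let $S$ consist of $\top$, $\bot$ and the subconcepts of $\mathcal O$ and of the query. Table 1 defines a least relation $\preceq$ on $S$ and a least set of *refuted* pictures over $S$. All concepts in the table belong to $S$, and $\rhd$ is read with $\preceq$ in place of $\le$.

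| Name | Rule |
|---|---|
| $\mathsf R_{\rm ord}$ | $\preceq$ is reflexive and transitive, contains the GCIs of $\mathcal O$, and satisfies $\bot\preceq C\preceq\top$. |
| $\mathsf R_{\rm lat}$ | $C\sqcap D$ is a greatest lower bound, and $C\sqcup D$ a least upper bound, of $C$ and $D$. |
| $\mathsf R_{\rm mon}$ | $C\preceq D$ gives $\exists R.C\preceq\exists R.D$ and $\forall R.C\preceq\forall R.D$. Also $\top\preceq C$ gives $\top\preceq\forall R.C$. |
| $\mathsf R_{\rm clash}$ | $\{x{:}\bot\}$, $\{x{:}C,\ x{:}\neg C\}$ and $\{R(x,y),\neg R(x,y)\}$ are refuted. |
| $\mathsf R_\neg$ | If $\{x{:}C\}$ is refuted, then $C\preceq\bot$. If $\{x{:}C,\ x{:}D\}$ is refuted, then $C\preceq\neg D$. |
| $\mathsf R_\rhd$ | If $\Gamma\rhd\Delta$ and $\Delta$ is refuted, so is $\Gamma$. |
| $\mathsf R_\sqcup$ | If $\Gamma$ has room and $\Gamma\cup\{t{:}C\}$ and $\Gamma\cup\{t{:}D\}$ are refuted, so is $\Gamma\cup\{t{:}C\sqcup D\}$. |
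| $\mathsf R_\exists$ | If $\Gamma$ has at most $k-2$ atoms, contains $t{:}\exists R.C$, and $\Gamma\cup\{R(t,y),\ y{:}C\}$ is refuted with $y$ new, so is $\Gamma$. |
| $\mathsf R_\forall$ | If $\Gamma$ has room, contains $t{:}\forall R.C$ and $R(t,t')$, and $\Gamma\cup\{t'{:}C\}$ is refuted, so is $\Gamma$. |
| $\mathsf R_{\rm cl}$ | If $\Gamma$ has room and $\Gamma\cup\{\alpha\}$ is refuted for every atom $\alpha$ of some instance of a clause of $\mathcal O$, so is $\Gamma$. |

*Table 1: Rules for level $k$.*

**Theorem 3 (tractability).** For $C,D\in S$, we have $\mathcal O\models_k C\sqsubseteq D$ iff $C\preceq D$. For fixed $k$, subsumption and consistency at level $k$ are decidable in time $n^{O(k)}$, where $n$ is the size of the input.

*Proof.* Up to renaming variables and names not in the input, there are $n^{O(k)}$ pictures. There are also $n^{O(k)}$ rule instances, because clauses have at most three variables. This gives the time bound. An ontology has no $k$-model iff it entails $\top\sqsubseteq\bot$.

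The rules are sound by Definitions 2 and 3: in a $k$-model, $\preceq$ implies $\le$, and refuted pictures are incoherent. For completeness, suppose $C\not\preceq D$. We build a $k$-model in which $C\sqsubseteq D$ fails.

*Objects.* An *ideal* is a $\preceq$-downward closed subset of $S$ that contains $\bot$ and contains $E\sqcup F\in S$ whenever it contains $E$ and $F$. The ideals form a lattice $L$ under inclusion, with top $S$. Each set $[E]=\{F\mid F\preceq E\}$ is an ideal, and $[\bot]$ is the least one. Since $C\not\preceq D$, we have $[\bot]\ne S$.

For a picture $\Gamma$ over $S$ that has room, put

$$I(\Gamma,t)=\{E\in S\mid \Gamma\cup\{t{:}E\}\text{ is refuted}\}.$$

This is an ideal, by $\mathsf R_{\rm clash}$, $\mathsf R_\rhd$ and $\mathsf R_\sqcup$. Define the operations on an ideal $J$ as follows.

- $\neg J=\bigcap_{E\in J}I(\{x{:}E\},x)$.
- $\exists R.J$ is generated by the concepts $\exists R.E\in S$ with $E\in J$.
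- $\forall R.J$ is generated by the concepts $\forall R.E\in S$ with $E\in J$, except that $\forall R.S=S$.

Set $V(A)=[A]$ for concept names $A\in S$. Then $V(E)=[E]$ for all $E\in S$, by induction. The steps for $\sqcap,\sqcup,\exists,\forall$ use $\mathsf R_{\rm lat}$ and $\mathsf R_{\rm mon}$. For negation, $F\in\neg[E]$ iff $\{x{:}E,\ x{:}F\}$ is refuted, and this holds iff $F\preceq\neg E$. So $V$ satisfies the GCIs of $\mathcal O$ and violates $C\sqsubseteq D$.

*Coherence.* A *selection* from a picture over $L$ replaces each atom $t{:}J$ by some $t{:}E$ with $E\in J$. Call a picture coherent if it has an unrefuted selection. Subsets of unrefuted pictures are unrefuted, so it is enough that some unrefuted picture contain a selection.

The main observation is the following.

$(\ast)$ If $\Gamma$ is coherent, $t{:}J\in\Gamma$ and $G$ generates $J$, then $\Gamma$ has an unrefuted selection that replaces $t{:}J$ by $t{:}E$ with $E\in G$.

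To see this, take an unrefuted selection and let $\Gamma_0$ be the part selected from the other atoms. Then $\Gamma_0$ has room. The ideal $I(\Gamma_0,t)$ does not contain $J$, so it does not contain $G$.

We now verify the properties.

- $\mathsf P_\rhd$: Let $\Gamma\rhd\Delta$ via $h$, and let $\Gamma_0$ be an unrefuted selection from $\Gamma$. For $t{:}J'\in\Delta$, select $\top$ if $J'=S$. Otherwise select the concept chosen for an atom $h(t){:}J\in\Gamma$ with $J\subseteq J'$. The resulting $\Delta_0$ satisfies $\Gamma_0\rhd\Delta_0$, so it is unrefuted.
- $\mathsf P_\bot$: The picture $\{x{:}E\}$ is refuted iff $E\preceq\bot$. Opposite role atoms are refuted by $\mathsf R_{\rm clash}$.
- $\mathsf P_\neg$: The picture $\{x{:}J,\ x{:}J'\}$ is incoherent iff $\{x{:}E,\ x{:}F\}$ is refuted for all $E\in J$ and $F\in J'$. This says $J\subseteq\neg J'$.
- $\mathsf P_\sqcup$: Apply $(\ast)$ to $J\sqcup J'$, which is generated by $J\cup J'$.
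- $\mathsf P_\exists$: By $(\ast)$, some unrefuted selection contains $t{:}\exists R.E$ with $E\in J$. By $\mathsf R_\exists$, it stays unrefuted when $R(t,y)$ and $y{:}E$ are added.
- $\mathsf P_\forall$: If $J=S$, use $\mathsf P_\rhd$. Otherwise argue as for $\mathsf P_\exists$, using $\mathsf R_\forall$.

Finally, let $\Gamma$ be coherent with room, and take an instance of a clause. By $\mathsf R_{\rm cl}$, an unrefuted selection from $\Gamma$ stays unrefuted after adding some atom $\alpha$ of the instance. Hence $\Gamma\cup\{V(\alpha)\}$ is coherent. □

**Corollary 1.** No single level works for all ontologies in Theorem 1. In particular, infinitely many of the logics $\models_k$ are distinct.

*Proof.* Otherwise consistency of $\mathcal{ALC}$ TBoxes would be polynomial. It is ExpTime-hard (Schild, 1991). □

## 6. Properties that Cannot Be Added

Our logics omit distributivity, pseudo-complementation and double negation. Each omission is necessary unless P = NP. An *ortholattice* is a bounded lattice with an order-reversing involution $\neg$ satisfying $a\sqcap\neg a=\bot$.

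**Theorem 4.** Let $\mathcal K$ be a class of bounded lattices with a unary operation $\neg$, containing the two-element Boolean algebra. Entailment between role-free GCIs over $\mathcal K$ is coNP-hard in each of the following cases.

1. $\mathcal K$ satisfies $x\sqcap(y\sqcup z)\le t(x,y,z)$, where $t$ is built with $\sqcap,\sqcup$ and the inequality fails in some lattice.
2. $\mathcal K$ satisfies $a\sqcap\neg a=\bot$, and $a\sqcap b=\bot$ implies $a\le\neg b$.
3. $\mathcal K$ consists of ortholattices satisfying $x\sqcap(\neg x\sqcup y)\sqcap(\neg x\sqcup\neg y)=\bot$.

*Proof.* Let $\varphi$ be a CNF over $A_1,\dots,A_n$. For all $i$ and all literals $\ell$, take the GCIs

$$\top\sqsubseteq A_i\sqcup\neg A_i,\qquad(\ell\sqcup A_i)\sqcap(\ell\sqcup\neg A_i)\sqsubseteq\ell.$$

For each clause of $\varphi$, add a GCI saying that the conjunction of the complementary literals is below $\bot$. If $\varphi$ is satisfiable, these GCIs have a two-element model, so they do not entail $\top\sqsubseteq\bot$.

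Suppose $\varphi$ is unsatisfiable, and take any model in $\mathcal K$. We show by downward induction on $i$ that each conjunction $c$ of one literal for each of $A_1,\dots,A_i$ equals $\bot$. For $i=n$ this follows from the clause axioms, and the case $i=0$ gives $\top=\bot$. In the induction step, put $Y=A_{i+1}$ and $Z=\neg A_{i+1}$. We know $c\sqcap Y=c\sqcap Z=\bot$ and $Y\sqcup Z=\top$.

In case 2, both $Y$ and $Z$ are below $\neg c$, so $c=c\sqcap\neg c=\bot$. In case 3, $\neg c\sqcup Y=\neg c\sqcup\neg Y=\top$, and the law gives $c=\bot$.

For case 1, let $T$ be the seven-element lattice of intervals of a chain $y<x<z$, including the empty interval. Its atoms are $x,y,z$, and $x\le y\sqcup z$.

For elements $a,b,d$ of any lattice, put $\beta(x)=a\sqcap(b\sqcup d)$, $\beta(y)=b$ and $\beta(z)=d$. If an atom $p$ is below $s(x,y,z)$ in $T$, then $\beta(p)\le s(a,b,d)$, by induction on the term $s$. The only step to check is a join. There either $p$ is below a joinand, or $p=x$ and each of $y,z$ is below a joinand.

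Since our inequality fails in some lattice, $t(x,y,z)$ is therefore not above $x$ in $T$. Its value is $\bot$, $y$ or $z$.

In the given model, $(c\sqcup Y)\sqcap(c\sqcup Z)$ is below every literal of $c$, so it equals $c$. Hence $(c\sqcup Y)\sqcap Z$, $(c\sqcup Z)\sqcap Y$ and $Y\sqcap Z$ all equal $\bot$. Thus $x\mapsto c$, $y\mapsto Y$, $z\mapsto Z$ extends to a lattice homomorphism on $T$. The inequality now gives $c\le t(c,Y,Z)\in\{\bot,Y,Z\}$, so $c=\bot$. □

By case 1, polynomial-time logics based on lattices cannot converge on *all* valid subsumptions unless P = NP. Case 2 concerns two of the negation properties of Le Duc and Brieulle. These can be applied to a finite stock of objects, as in their calculus, but imposing them on all objects causes hardness.

The law in case 3 holds in every $3$-category, by two applications of $\mathsf P_\sqcup$. Adding $\neg\neg a\le a$ to any level therefore causes coNP-hardness. Here a law and double negation are each tractable, and only their combination is hard.

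## 7. A New Tractable Extension of Orthologic

This section concerns the role-free language with involutive negation. We write $\wedge,\vee,0,1,{}'$ for the ortholattice operations, and $a\perp b$ for $a\le b'$. Entailment over all ortholattices is polynomial (Guilloud and Kunčak, 2024). Theorem 4 might suggest that no further law can be afforded. This is false.

**Theorem 5.** There is a variety $\mathcal W$ of ortholattices that contains all Boolean algebras, does not contain all ortholattices, and has a polynomial-time uniform word problem. That is, entailment of an inclusion from finitely many inclusions over $\mathcal W$ is decidable in polynomial time.

The difficulty in Theorem 4(3) is that a derived contradiction yields, by De Morgan's laws, a join equal to $1$. Such a join permits a case distinction anywhere. We therefore allow case distinctions only on joins whose equality with $1$ would already settle the question.

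**Definition 4.** Let $U$ be a finite subset of an ortholattice, and let $u\in U$. The relation $\perp_{U,u}$ is the least symmetric relation such that:

- (G1) $a\perp_{U,u}b$ if $a\perp b$ or $a\perp u$;
- (G2) $a\perp_{U,u}b$ if $a\le a_1$ and $a_1\perp_{U,u}b$;
- (G3) $a_1\vee a_2\perp_{U,u}b$ if $a_1\perp_{U,u}b$, $a_2\perp_{U,u}b$, and $a_1\vee a_2$ is below a member of $U$.

An element $f$ is *self-refuting* if there is a finite $U\ni f$ with $f\perp_{U,u}f$ for every $u\in U$. The class $\mathcal W$ consists of the ortholattices in which only $0$ is self-refuting.

**Lemma 3.** $\mathcal W$ contains every Boolean algebra, but not every ortholattice.

*Proof.* In a Boolean algebra, $a\perp_{U,u}b$ implies $a\wedge b\wedge u=0$. Taking $a=b=u=f$ gives the first claim.

For the second, take ten points: $r_1,r_2,r_3$, six points $s_{jl}$ with $j\ne l$ in $\{1,2,3\}$, and $c$. Among the first nine, declare any two distinct points orthogonal, except for the pairs $\{r_l,s_{jl}\}$. Declare $c$ orthogonal to exactly the six points $s_{jl}$. The sets $X$ with $X=X^{\perp\perp}$ form an ortholattice (Goldblatt, 1974). Identify each point with the closed set it generates.

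For $\{i,j,l\}=\{1,2,3\}$, let $P_j=r_j\vee s_{jl}\vee s_{ji}$, and put $f=P_1\wedge P_2\wedge P_3$. Any point orthogonal to all three joinands of $P_j$ is one of the $s$-points, and hence is orthogonal to $c$. So $c\in P_j$ for each $j$, and $f\ne0$.

Let $U=\{f,P_1,P_2,P_3\}$ and $u\in U$, say $u\le P_i$. A joinand of $P_j$ and a joinand of $P_l$ are orthogonal unless one of them is $s_{jl}$ or $s_{lj}$. Both of these are orthogonal to $P_i$. By (G1) and (G3), $P_j\perp_{U,u}P_l$. By (G2), $f$ is self-refuting. □

**Lemma 4.** $\mathcal W$ is a variety.

*Proof.* Homomorphisms preserve self-refuting elements, so $\mathcal W$ is closed under subalgebras and products. Let $h:L\to M$ be onto, with $L\in\mathcal W$, and let $g\in M$ be self-refuting via $U$. We lift $g$ to a self-refuting element of $L$.

Build a finite tree whose nodes $n$ have values $v(n)\in M$, starting from a root $\rho$ of value $g$. For each $u\in U$, traverse a derivation of $g\perp_{U,u}g$ backwards. At a statement $a\perp_{U,u}b$, keep a pair of nodes $(n,m)$ with $v(n)\le a$ and $v(m)\le b$, initially $(\rho,\rho)$.

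- Symmetry swaps the pair, and (G2) leaves it unchanged.
- At (G3), attach to $n$ a *split*, consisting of new children $n_1,n_2$ with values $a_1,a_2$. Tag the split with a member of $U$ above $a_1\vee a_2$. Continue with $(n_1,m)$ and $(n_2,m)$.
- At (G1), record the *conflict* $(n,m)$ if $a\perp b$. Otherwise mark $n$ with $u$.

When the tree is complete, take each node $n$ marked with some $u$. Record the conflict $(n,m)$ for every child $m$ in a split tagged $u$, and also $(n,\rho)$ if $u=g$. The two nodes of any conflict have orthogonal values.

For each conflict $e=(n,m)$, choose $z_e\in L$ with $h(z_e)=v(n)$. Working from the leaves upwards, define $\hat n$ as the meet of:

- one preimage of $v(n)$;
- $z_e$ for each conflict $e=(n,\cdot)$, and $z_e'$ for each conflict $e=(\cdot,n)$;
- $\hat n_1\vee\hat n_2$ for each split of $n$.

Then $h(\hat n)=v(n)$, and conflicts lift to orthogonal pairs.

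Let $\hat U$ consist of $\hat\rho$ and the joins $\hat n_1\vee\hat n_2$ of all splits. Give $\hat\rho$ the tag $g$. For $\hat u\in\hat U$ with tag $u$, replaying the derivation for $u$ gives $\hat\rho\perp_{\hat U,\hat u}\hat\rho$. Hence $\hat\rho=0$, and so $g=0$. □

We turn to the algorithm. Write all terms using literals, $0,1,\wedge,\vee$, and let $t'$ denote the De Morgan dual of $t$. Let $E$ be the given set of inclusions. Let $S$ contain $0$, $1$ and the terms of $E$ and of the query, and be closed under subterms and duals. We consider all terms in the variables of $S$. Write $N(f)$ for $S$ together with the subterms of $f$.

Define $\#$ as the least symmetric relation on terms satisfying:

- (O1) $0\mathrel\#t$; $\ e\mathrel\#e'$ for $e\in S$; $\ s\mathrel\#t'$ for each $s\le t$ in $E$.
- (O2) $s_1\wedge s_2\mathrel\#t$ if $s_1\mathrel\#t$ or $s_2\mathrel\#t$.
- (O3) $s_1\vee s_2\mathrel\#t$ if $s_1\mathrel\#t$ and $s_2\mathrel\#t$.
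- (O4) $s\mathrel\#t$ if $s\mathrel\#s$.
- (O5) $s\mathrel\#t$ if $s\mathrel\#e$ and $e'\mathrel\#t$ for some $e\in S$.
- (O6) $f\mathrel\#f$ if $f$ is not a join and, for some $U$ with $f\in U\subseteq N(f)$, we have $(f,f)\in G(f,U,u)$ for all $u\in U$.

Here $G=G(f,U,u)$ is the least symmetric relation on $N(f)$ that contains $(a,b)$ in each of these cases:

- $a\mathrel\#b$ or $a\mathrel\#u$;
- $(a_1,b)\in G$, where $a_1$ is a conjunct of $a$, or $a_1\in S$ and $a\mathrel\#a_1'$;
- $a=a_1\vee a_2\in U$ and $(a_1,b),(a_2,b)\in G$.

**Lemma 5.** $E$ entails $s\le t$ over $\mathcal W$ iff $s\mathrel\#t'$.

The proof, a cut elimination argument, is in the Appendix.

*Proof of Theorem 5.* By Lemmas 3–5, it remains to compute $\#$ on $S$. A derivation of a pair from $S$ uses only pairs from $S$, so we can saturate the polynomially many such pairs.

To test (O6) for $f$, start with $U=S$ and repeatedly delete any $u$ with $(f,f)\notin G(f,U,u)$. Since $G$ is monotone in $U$, the final set contains every witness for (O6). It is itself a witness if it contains $f$. Each relation $G$ is computed by a polynomial saturation. □

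## 8. Related Work

The programme of obtaining tractable DLs by weakening categorical properties is due to Le Duc and Brieulle (2025), who list inverse roles and number restrictions as future work. Van der Berg et al. (2023) study a non-distributive DL without negation, which is polynomial for completely unravelled acyclic TBoxes.

The negation in a $k$-category is a weak pseudocomplementation, the negation of Holliday's (2023) fundamental logic. The models of ideals in Theorem 3 extend the classical treatment of the word problem for lattices (see Cosmadakis, 1988). The semilattice view of $\mathcal{EL}$ in Lemma 1 is that of Sofronie-Stokkermans (2008).

Coherent pictures are a bounded form of Smullyan's (1968) consistency properties. They play the role of the pebble strategies used in constraint satisfaction and for resolution width (Kolaitis and Vardi, 2000; Atserias and Dalmau, 2008). Property $\mathsf P_\sqcup$ resembles additivity of the hypercontact relations of Lipparini (2023). What Theorem 3 adds is that this bounded reasoning gains no strength from arbitrary auxiliary concepts and lemmas.

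Converging tractable approximations are well known. Schaerf and Cadoli (1995) choose a part of the input to be treated classically, and D'Agostino et al. (2013) bound the nesting of case distinctions. Ren et al. (2010) give sound syntactic approximations of expressive DLs. Theorem 4(1) explains why approximations that converge on all classical consequences cannot also keep the lattice rules, substitution and unrestricted lemmas, unless P = NP. We keep these and restrict the form of convergence.

Hunt et al. (1987) proved coNP-hardness for finite and for distributive lattices. The mechanism in Theorem 4(3) is related to the non-distributive models of classical logic of Pavičić and Megill (1999). Rules (O1)–(O5) are essentially the calculus for orthologic with axioms (Schulte Mönting, 1981; Guilloud and Kunčak, 2024). We know of no earlier nontrivial proper variety of ortholattices with a polynomial-time word problem.

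## 9. Conclusion and Future Work

Every finite collection of inconsistent ontologies, prepared as in Section 4, is recognized by one polynomial-time logic. The same holds for every finite set of valid laws $C\sqsubseteq\neg D$ with $C,D$ in NNF. So a given clash need never be sacrificed for tractability. The costs are an exponent that grows with the level and a negation that is not involutive.

With involutive negation, some simple contradictions become unaffordable, but orthologic is not the strongest tractable system of laws. We make no claim that the additional laws of $\mathcal W$ are useful in practice.

We do not know whether some nontrivial proper variety of lattices, without negation, has a polynomial-time word problem. Theorem 4(1) excludes only those satisfying a nontrivial three-variable weakening of (2). It also remains to measure which levels existing biomedical ontologies require.

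## Appendix: Proof of Lemma 5

Write ${\downarrow}a=\{s\mid s\mathrel\#a'\}$. Induction using (O1)–(O3) gives $a\in{\downarrow}a$ for every term $a$. For sets of terms, $X\mathrel\#Y$ means that $x\mathrel\#y$ for all $x\in X$ and $y\in Y$.

We say that *cut holds for $v$* if $s\in{\downarrow}v$ and $v\mathrel\#t$ always imply $s\mathrel\#t$. By symmetry, cut holds for $v$ iff it holds for $v'$. In inductions on derivations we treat pairs as unordered.

**Claim 1 (inversion).** Suppose $p\mathrel\#q$. If $p_0$ is $p$ or a disjunct of $p$, and $q_0$ is $q$ or a disjunct of $q$, then $p_0\mathrel\#q_0$.

*Proof.* Use induction on the derivation. The axiom $0\mathrel\#t$ is immediate. In the other axioms both terms belong to $S$. We have $p_0\mathrel\#p'$ and $q_0\mathrel\#q'$, so (O5) applies twice.

For (O2), (O3) and (O5), apply the induction hypothesis to the premises and, where needed, repeat the rule. For (O4), the hypothesis turns $p\mathrel\#p$ into $p_0\mathrel\#p_0$, and (O4) applies again. Rule (O6) does not conclude anything about joins. □

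Thus ${\downarrow}(a_1\wedge a_2)\subseteq{\downarrow}a_i$, and each set ${\downarrow}a$ is closed under taking disjuncts.

**Claim 2 (simulation).** Let $U$ be a set of terms such that cut holds for every join in $U$. For $u\in U$, let $H_u$ be the least symmetric relation on terms that contains $(a,b)$ whenever:

- (H1) ${\downarrow}a\mathrel\#{\downarrow}b$ or ${\downarrow}a\mathrel\#{\downarrow}u$;
- (H2) ${\downarrow}a\subseteq{\downarrow}a_1$ and $(a_1,b)\in H_u$; or
- (H3) $a=a_1\vee a_2\in U$ and $(a_1,b),(a_2,b)\in H_u$.

If $g\in U$ and $(g,g)\in H_u$ for all $u\in U$, then $s\mathrel\#s$ for every $s\in{\downarrow}g$.

*Proof.* **Case 1: some $u\in U$ satisfies $u'\mathrel\#u'$.** By (O4), ${\downarrow}u$ contains every term. We show by induction that $(a,b)\in H_u$ implies ${\downarrow}a\mathrel\#{\downarrow}b$. This is immediate for (H1) and (H2). For (H3), take $b_0\in{\downarrow}b$. The hypothesis gives $a_1\mathrel\#b_0$ and $a_2\mathrel\#b_0$. Then $a\mathrel\#b_0$ by (O3), and cut for $a$ finishes the step. Taking $a=b=g$ proves the claim.

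**Case 2: no $u\in U$ satisfies $u'\mathrel\#u'$.** Use induction on $s\in{\downarrow}g$. If $s$ is a join, its disjuncts lie in ${\downarrow}g$, and $s\mathrel\#s$ follows by (O4) and (O3).

Otherwise put $U_s=N(s)\cap\bigcup_{u\in U}{\downarrow}u$, which contains $s$. Fix $w\in U_s$, choose $u\in U$ with $w\in{\downarrow}u$, and write $G=G(s,U_s,w)$. We prove by induction on $H_u$ that

$$(a,b)\in H_u,\quad a_0\in{\downarrow}a\cap N(s),\quad b_0\in{\downarrow}b\cap N(s)\quad\Longrightarrow\quad(a_0,b_0)\in G.$$

For (H1) we have $a_0\mathrel\#b_0$ or $a_0\mathrel\#w$. The step for (H2) is immediate.

For (H3), let $a=a_1\vee a_2\in U$. We use an inner induction on the derivation of $a_0\mathrel\#a'$, where $a'=a_1'\wedge a_2'$. Consider its last rule.

- If $a_0=0$, or the rule is (O4) from $a_0\mathrel\#a_0$, then $a_0\mathrel\#b_0$.
- For any other axiom, $a\in S$, so $a\in U_s$ and $a_1,a_2\in N(s)$. The outer hypothesis gives $(a_1,b_0),(a_2,b_0)\in G$. Hence $(a,b_0)\in G$, and then $(a_0,b_0)\in G$.
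- If it is (O2) on $a'$, then $a_0\in{\downarrow}a_i$ for some $i$. Use the outer hypothesis.
- If it is (O2) on $a_0$, apply the inner hypothesis to the relevant conjunct.
- If it is (O3) on $a_0$, apply the inner hypothesis to both disjuncts. Then use $a_0\in U_s$, which holds because $a_0\in{\downarrow}a$ and $a\in U$.
- If it is (O5), then $a_0\mathrel\#e'$ and $e\mathrel\#a'$ for some $e\in S$. The inner hypothesis gives $(e,b_0)\in G$, and so $(a_0,b_0)\in G$.
- The remaining possibilities are (O4) from $a'\mathrel\#a'$, and (O6). Both require $a'\mathrel\#a'$, which Case 2 excludes.

Thus $(s,s)\in G(s,U_s,w)$ for every $w\in U_s$, and (O6) gives $s\mathrel\#s$. □

**Claim 3.** Cut holds for every term.

*Proof.* For members of $S$, which include all literals and constants, this is (O5). For other terms, use induction on size. By duality we may assume $v=v_1\wedge v_2\notin S$. Cut then holds for every member of $N(v)$ other than $v$.

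We show by induction on derivations that if $p\mathrel\#q$, then either or both of $p,q$, when equal to $v$, may be replaced by arbitrary members of ${\downarrow}v$.

The only axiom that can involve $v$ is $0\mathrel\#v$, which is immediate. Suppose (O2) derives $v\mathrel\#q$ from $v_i\mathrel\#q$. Use the hypothesis to replace $q$ if required. Then use ${\downarrow}v\subseteq{\downarrow}v_i$ and cut for $v_i$. Other uses of (O2), and all uses of (O3)–(O5), are repeated after applying the hypothesis to their premises.

It remains to treat (O6) with $f=v$. Each premise $a\mathrel\#b$ used in it has $a,b\in N(v)$. Apply the induction hypothesis to the sides equal to $v$, and cut to the other sides. This gives ${\downarrow}a\mathrel\#{\downarrow}b$. In particular, a premise $a\mathrel\#a_1'$ gives ${\downarrow}a\subseteq{\downarrow}a_1$. By Claim 1, the same inclusion holds when $a_1$ is a conjunct of $a$.

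Hence $G(v,U,u)\subseteq H_u$ for each $u\in U$. The joins in $U$ differ from $v$, so cut holds for them. Claim 2 gives $s\mathrel\#s$ for every $s\in{\downarrow}v$, and (O4) gives the required replacements. □

*Proof of Lemma 5.* Each rule is sound when $\#$ is read as $\perp$ in a model of $E$ in $\mathcal W$. For (O6), the values of the terms in $U$ witness that the value of $f$ is self-refuting.

Conversely, by Claim 3 the relation $s\in{\downarrow}t$ is a preorder. Let $L$ be its quotient. By symmetry of $\#$, duality is an order-reversing involution on $L$. Rules (O1)–(O3) make $L$ a bounded lattice satisfying $E$. Two uses of (O2) give $a\wedge a'\mathrel\#a\wedge a'$, and (O4) then gives $[a\wedge a']=0$. So $L$ is an ortholattice in which $[s]\perp[t]$ iff $s\mathrel\#t$.

It remains to show $L\in\mathcal W$. Let $[g]$ be self-refuting via $U_0$, and let $U$ consist of all terms whose class is below a member of $U_0$. Take $u\in U$ with $[u]\le u_0\in U_0$. Induction on (G1)–(G3) shows that $[a]\perp_{U_0,u_0}[b]$ implies $(a,b)\in H_u$. Here (H2) is used to pass between representatives of a class.

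By Claims 2 and 3, $g\mathrel\#g$, so $[g]=0$. Thus $L\in\mathcal W$, and $L$ refutes $s\le t$ whenever $s\mathrel\#t'$ is not derivable. □
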